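\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}

\begin{document}

\title{A short proof that universal codes estimate the density of a
stationary ergodic time series}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Ryabko proposed to estimate the joint density of a stationary ergodic time
series by compressing its quantizations with a universal code and mixing over
the quantization levels. His main theorem says that the logarithmic error per
letter tends to zero with probability~1. The existing proofs rest on two
results: Barron's ergodic theorem for densities and the convergence of the
quantized entropy rates. We replace both by one inequality, proved by induction
on the sample length, and recover both as consequences. No form of the
Shannon--McMillan--Breiman theorem is assumed, and there is no conditioning on
the infinite past.

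The original statement puts no restriction on the reference measures, although
one is needed. Among powers of a sigma-finite measure, our proof covers
exactly the cases in which the statement is true.
\end{abstract}

\textbf{keywords:} universal coding, density estimation, stationary ergodic
process, quantization, relative entropy rate, on-line prediction.

\section{Introduction}

Let a real-valued stationary ergodic process have unknown densities
$p(x_1\ldots x_t)$. A quantized sample is a word over a finite alphabet, so a
universal code $U$ can compress it, and the length of the codeword gives an
estimate of the density. Ryabko \cite{R07} formed a weighted sum $r_U$ of
these estimates over all quantization levels. His main result
\cite[Theorem~6]{R07} is that, if the relative entropy rate $h$ is finite, then
\[
 \lim_{t\to\infty}\frac1t\log\frac{p(x_1\ldots x_t)}{r_U(x_1\ldots x_t)}=0
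\]
with probability 1. (All logarithms are binary.)

The argument in \cite{R07} reduces this to two facts. The first is Barron's
theorem \cite{Ba} that $t^{-1}\log p(x_1\ldots x_t)\to h$ almost surely. The
second is that the rates $h_s$ of the quantized densities tend to $h$. The
second fact is asserted in \cite{R07} and taken as a hypothesis in
\cite{R09,Su}. D\k{e}bowski \cite{De} proved it for every finite reference
measure, using the convergence of divergences along a filtration. His proof of
consistency, the simplest we know of, still relies on Barron's theorem.

The reduction is short, and the difficulty lies in the two facts themselves.
Barron proves that the logarithms of the conditional densities converge and
have an integrable majorant, and then applies Breiman's generalized ergodic
theorem. The simpler proof of Algoet and Cover \cite{AC} extends the process to
negative times, conditions on the infinite past, and shows that the rates given
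finite pasts approach the rate given the infinite one.

We go directly from the unquantized density to the quantized rates, by proving
that almost surely
\begin{equation}\label{key}
 \limsup_{t\to\infty}\frac1t\log p(x_1\ldots x_t)\le\sup_s h_s .
\end{equation}
The idea is as follows. If the left side exceeds $c$, then at a fine enough
quantization most positions start a block whose quantized density gains $c$
bits per letter. A mixture over all ways of cutting the sample into blocks
collects these gains. On average it cannot beat the true quantized density,
so $h_s$ is at least about $c$. Since $r_U$ attains every rate $h_s$, the
theorem follows from (\ref{key}).

Covering a trajectory by good blocks is a classical device. Katznelson and
Weiss \cite{KW} and Steele \cite{St} used it for the ergodic theorems of
Birkhoff and Kingman. Ornstein and Weiss \cite{OW}, Shields \cite{Sh} and
recently Tal \cite{Ta} used it, with counting estimates, for the
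finite-alphabet entropy theorem. What we add is to find the blocks with the
unquantized density, score them with a quantized one, and compare in
expectation. This treats the limits in time and in quantization together and
needs no counting.

Section 2 gives the definitions and the standard facts that we use. Section 3
contains the theorem and its proof. Section 4, on which the proof does not
depend, explains by two counterexamples our assumptions on the reference
measure.

\section{Universal codes and densities}

\subsection{The estimate}

A code $U$ for a finite alphabet $A$ gives, for each $t$, a uniquely decodable
binary encoding of $A^t$. Its lengths obey Kraft's inequality
$\sum_{u\in A^t}2^{-|U(u)|}\le1$. It is universal if, for every stationary
ergodic source over $A$ with Shannon entropy rate $H$,
\begin{equation}\label{univ}
 |U(u_1\ldots u_t)|/t\to H\ \mbox{ a.s.},\qquad
 E\,|U(u_1\ldots u_t)|/t\to H .
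\end{equation}
Such codes exist \cite{R84}. We fix one for each finite alphabet and denote
them all by $U$.

Let $\Lambda$ be an interval, possibly unbounded, and let $\lambda$ be a
sigma-finite Borel measure on it. Let $P$ be a distribution on sequences
$x=x_1x_2\ldots$ over $\Lambda$ which is stationary and ergodic for the shift
$Tx=x_2x_3\ldots$\,. We suppose that $x_1\ldots x_t$ has a density
$p(x_1\ldots x_t)$ with respect to the product measure $\lambda^t$.
Conditional densities are ratios of joint ones, and the relative entropy rate
is
\[
 h=\lim_{n\to\infty}e_n,\qquad e_n=E\log p(x_{n+1}|x_1\ldots x_n).
\]

Let $\Pi_1,\Pi_2,\ldots$ be finite partitions of $\Lambda$, each refining the
previous one, which together generate the Borel sigma-field. Write $x_i^{[s]}$
for the cell of $\Pi_s$ containing $x_i$. Given weights $\omega_s>0$ with sum
1, the quantized density and Ryabko's estimate are
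\begin{align}
 p^s(x_1\ldots x_t)&=
 \frac{P(x_1^{[s]}\ldots x_t^{[s]})}{\lambda^t(x_1^{[s]}\ldots x_t^{[s]})},
 \label{ps}\\
 r_U(x_1\ldots x_t)&=\sum_{s=1}^\infty\omega_s\,
 \frac{2^{-|U(x_1^{[s]}\ldots x_t^{[s]})|}}
      {\lambda^t(x_1^{[s]}\ldots x_t^{[s]})}.\label{r}
\end{align}
A fraction with denominator $0$ or $\infty$ is read as $0$. We call a
nonnegative function on $\Lambda^t$ with integral at most 1 a
\emph{subdensity}. By Kraft's inequality, $r_U$ is a subdensity.

The $s$th term of (\ref{r}) vanishes forever once the process enters a cell of
$\Pi_s$ of infinite measure. We require that this does not happen to all the
terms:
\begin{quote}
(F) \emph{For some $s_0$, every cell of $\Pi_{s_0}$ of positive probability has
finite $\lambda$-measure.}
\end{quote}
This is automatic for finite $\lambda$, for example Lebesgue measure on a
bounded interval or counting measure on a finite set. The statement in
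\cite{R07} omits (F) and does not specify that the reference measures are
products. Section 4 shows that it is false whenever (F) fails, and that it can
be false for measures that are not products.

\subsection{Standard facts}

We use two textbook limit theorems. Birkhoff's theorem says that
$t^{-1}\sum_{i<t}f(T^ix)\to Ef$ a.s.\ for integrable $f$. L\'evy's theorem says
that, on a probability space, the conditional expectations of an integrable
function along an increasing generating sequence of sigma-fields converge a.s.\
to that function. We also use the following familiar comparison; part i) is
essentially Lemma~1 of \cite{AC}.

\medskip\noindent
\textbf{Claim 1.} \emph{Let $q$ be a subdensity on $\Lambda^t$ for each $t$.
Then, with all functions evaluated at $x_1\ldots x_t$,}

i) \emph{with probability 1, $q\le t^2p$ for all large $t$;}

ii) \emph{$\log(p/q)$ has integrable negative part, and $E\log(p/q)\ge0$;}

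iii) \emph{if $\lambda$ is finite and $q$ depends only on
$x_1^{[s]}\ldots x_t^{[s]}$, then $E\log q\le E\log p^s$.}

\medskip\noindent
\textbf{Proof.} We have $E(q/p)\le\int q\,d\lambda^t\le1$. Markov's inequality
and the Borel--Cantelli lemma give i), and $\ln z\le z-1$ gives ii). In case
iii), summing over the cells gives $E(q/p^s)\le1$, and the same bound on
$\ln z$ applies. \hfill$\square$

\medskip
Under (F) we may take $\lambda$ to be a probability measure. Indeed, let
$\Lambda_0$ be the union of the cells of $\Pi_{s_0}$ of positive probability.
Dividing $\lambda$ by $\lambda(\Lambda_0)$ leaves $p/r_U$ unchanged and adds a
constant to $h$. The process stays in $\Lambda_0$, and $r_U$ restricted to
$\Lambda_0^t$ is still a subdensity. So, until the end of Section 3, we write
$\Lambda$ for $\Lambda_0$, have $\lambda(\Lambda)=1$, and consider only levels
$s\ge s_0$.

The quantized process is stationary and ergodic. If $H_s$ is its Shannon
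entropy rate, then (\ref{ps}) gives
\begin{equation}\label{hs}
 h_s:=\lim_{t\to\infty}\frac1tE\log p^s(x_1\ldots x_t)
 =-H_s-E\log\lambda(x_1^{[s]}).
\end{equation}
As usual, $0\le e_0\le e_1\le\ldots$; this is Claim 1\,ii) for $q=1$ and for
$q=p(x_1\ldots x_n)\,p(x_{n+1}|x_2\ldots x_n)$. Taking $q=1$ in iii) and
$q=p^s$ in ii), we get
\begin{equation}\label{means}
 0\le E\log p^s(x_1\ldots x_t)\le E\log p(x_1\ldots x_t)
 =\sum_{n=0}^{t-1}e_n\le th .
\end{equation}
Thus the number $h^*=\sup_s h_s$ satisfies $0\le h^*\le h$.

\section{Consistency for real-valued time series}

\subsection{The growth of the true density}

We first prove (\ref{key}).

\medskip\noindent
\textbf{Claim 2.} \emph{With probability 1,}
\[
 L(x):=\limsup_{t\to\infty}\frac1t\log p(x_1\ldots x_t)\le h^* .
\]

\noindent
\textbf{Proof.} Claim 1\,i) with $q(x_1\ldots x_t)=p(x_2\ldots x_t)$ gives
$L(Tx)\le L(x)$ a.s. The two sides have the same distribution, so they are
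equal a.s., and by ergodicity $L$ is a.s.\ a constant, possibly infinite. As
$h^*\ge0$, it is enough to show that $h^*\ge c$ whenever $0<c<L$.

Put $w_n=1/(n(n+1))$, so that $w_1=1/2$ and $\sum_n w_n=1$. Let
\[
 G_s=\{x:\ w_n\,p^s(x_1\ldots x_n)>2^{cn}\ \mbox{ for some } 2\le n\le s\}.
\]
Since $c<L$, almost every $x$ has an $n\ge2$ with
$w_n\,p(x_1\ldots x_n)>2^{cn}$. For each fixed $n$, the function $p^s$ is the
$\lambda^n$-average of $p$ over a cell of level $s$, so $p^s\to p$ a.s.\ by
L\'evy's theorem. Hence almost every $x$ lies in $G_s$ for all large $s$, and
$P(G_s)\to1$.

Fix $s$. Let $g_1=1$, and let $g_n=p^s$ on $\Lambda^n$ for $n\ge2$. Define
$q(x_1\ldots x_t)=1$ for $t\le s$, and
\begin{equation}\label{q}
 q(x_1\ldots x_t)=\sum_{n=1}^s w_n\,g_n(x_1\ldots x_n)\,q(x_{n+1}\ldots x_t)
 \qquad\mbox{for } t>s .
\end{equation}
By induction, $q$ is a subdensity that depends only on
$x_1^{[s]}\ldots x_t^{[s]}$.

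Let $f=c$ on $G_s$ and $f=-1$ elsewhere. We check by induction on $t$ that, for
every $x$,
\begin{equation}\label{ind}
 \log q(x_1\ldots x_t)\ge\sum_{i=0}^{t-1}f(T^ix)-cs .
\end{equation}
For $t\le s$ the left side is $0$ and the right side is at most $0$. For $t>s$,
choose $n\le s$ with
\[
 \log\big(w_n\,g_n(x_1\ldots x_n)\big)\ge\sum_{i=0}^{n-1}f(T^ix).
\]
If $x\in G_s$, the $n$ in the definition of $G_s$ will do, because $f\le c$. If
$x\notin G_s$, take $n=1$, for which both sides equal $-1$. Keeping only the
$n$th term of (\ref{q}) and applying the induction hypothesis to $T^nx$ and
$t-n$ gives (\ref{ind}).

Now take expectations in (\ref{ind}). By Claim 1\,iii) and stationarity,
\[
 E\log p^s(x_1\ldots x_t)\ge E\log q(x_1\ldots x_t)\ge t\,Ef-cs .
\]
Therefore $h_s\ge Ef=c\,P(G_s)-(1-P(G_s))$, and the right side tends to $c$ as
$s\to\infty$. \hfill$\square$

\subsection{The main theorem}

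\noindent
\textbf{Theorem 1} (Theorem 6 of \cite{R07}). \emph{Let $U$ be a universal code
and let $P$ be a stationary ergodic process with densities $p$. If} (F)
\emph{holds and $h<\infty$, then with probability 1}
\[
 \frac1t\sum_{i=1}^t
 \log\frac{p(x_i|x_1\ldots x_{i-1})}{r_U(x_i|x_1\ldots x_{i-1})}
 =\frac1t\log\frac{p(x_1\ldots x_t)}{r_U(x_1\ldots x_t)}
 \longrightarrow0\qquad(t\to\infty).
\]

\noindent
\textbf{Proof.} Both $p$ and $r_U$ are a.s.\ positive and finite, so the sum
telescopes. As in \cite{R07}, we keep one term of (\ref{r}):
\begin{equation}\label{one}
 \log r_U(x_1\ldots x_t)\ge\log\omega_s-|U(x_1^{[s]}\ldots x_t^{[s]})|
 -\sum_{i=1}^t\log\lambda(x_i^{[s]}).
\end{equation}
By (\ref{univ}), Birkhoff's theorem and (\ref{hs}), the right side divided by
$t$ tends a.s.\ to $h_s$. This holds for every $s$, so
$\liminf t^{-1}\log r_U\ge h^*$ a.s. Since $h^*\le h<\infty$, Claim 1\,i) and
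Claim 2 give, with probability 1,
\[
 0\le\liminf_{t\to\infty}\frac1t\log\frac p{r_U}
 \le\limsup_{t\to\infty}\frac1t\log\frac p{r_U}\le h^*-h^*=0 .
\]
This completes the proof. \hfill$\square$

\medskip
We did not need to know that $h^*=h$. That equality now follows, and with it
Barron's theorem in the present setting and the convergence in mean
\cite[Corollary~1]{R07}.

\medskip\noindent
\textbf{Corollary 1.} \emph{Under the conditions of Theorem 1,}

i) \emph{$h_s\to h$ as $s\to\infty$;}

ii) \emph{$t^{-1}\log p(x_1\ldots x_t)$ and $t^{-1}\log r_U(x_1\ldots x_t)$
tend to $h$ with probability 1;}

iii) \emph{$t^{-1}E\log\big(p(x_1\ldots x_t)/r_U(x_1\ldots x_t)\big)\to0$.}

\medskip\noindent
\textbf{Proof.} As in \cite{AC}, apply Claim 1\,i) to the Markov approximation
\[
 q(x_1\ldots x_t)=p(x_1\ldots x_n)\prod_{i=n+1}^t p(x_i|x_{i-n}\ldots x_{i-1}).
\]
Birkhoff's theorem gives $t^{-1}\log q\to e_n$ a.s., so $e_n\le L\le h^*$ for
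every $n$. Thus $h^*=h$. The numbers $h_s$ are nondecreasing by
Claim~1\,iii), which proves i). Statement ii) follows from
\[
 h^*\le\liminf t^{-1}\log r_U,\qquad \limsup t^{-1}\log p\le h^*
\]
and Theorem 1. The quantity in iii) is nonnegative by Claim 1\,ii). By
(\ref{means}), (\ref{one}) and the second part of (\ref{univ}), its upper limit
is at most $h-h_s$ for every $s$, so iii) follows from i). \hfill$\square$

\medskip\noindent
\emph{Comment.} We never used that $\Lambda$ is an interval. The proofs hold on
any measurable space whose sigma-field is generated by the $\Pi_s$, as in
\cite{De}. For a finite alphabet with counting measure and partitions into
single letters, $r_U=2^{-|U|}$, so the finite-alphabet case is included.

\section{The assumptions on the reference measure}

\subsection{Cells of infinite measure}

The next claim shows that (F) is necessary. Thus, for a given process with
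finite $h$ and a given sigma-finite $\lambda$, the conclusion of Theorem~1
holds for all universal codes if and only if (F) holds. The obstruction is akin
to the absence of universal codes over infinite alphabets \cite{GPM}.

\medskip\noindent
\textbf{Claim 3.} \emph{If} (F) \emph{fails, there is a universal code $V$ for
which $\liminf t^{-1}\log(p/r_V)\ge1$ with probability 1.}

\medskip\noindent
\textbf{Proof.} Let $\tau_s$ be the first time the process enters a cell of
$\Pi_s$ of infinite measure. By ergodicity $\tau_s<\infty$ a.s. Choose $n_s$
with $P(\tau_s>n_s)\le2^{-s}$. By the Borel--Cantelli lemma, a.s.\
$\tau_s\le n_s$ for all but finitely many $s$. The $s$th term of (\ref{r})
vanishes for $t\ge\tau_s$. Hence a.s., for all large $t$, only terms with
$t<n_s$ can be nonzero.

Take a universal code $U$. For $u\in A^t$, put $|V(u)|=|U(u)|+t$ if $t<n_s$ for
some $s$ with $|\Pi_s|=|A|$, and put $|V(u)|=|U(u)|$ otherwise. These lengths
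satisfy Kraft's inequality, so they belong to a code $V$. Since
$|\Pi_s|\to\infty$, only finitely many $t$ are affected for each alphabet, and
$V$ is universal. By Claim 1\,i), a.s.\
$r_V=2^{-t}r_U\le2^{-t}t^2p$ for all large $t$. \hfill$\square$

\medskip
For example, (F) fails for i.i.d.\ Gaussian letters with Lebesgue measure on
the line, whatever the partitions. Theorem 1 applies to this process if a
Gaussian reference measure is used instead, as in \cite{De}.

\subsection{Measures that are not products}

One may replace $\lambda^t$ in the definitions of $p$ and $r_U$ by another
measure $\lambda_t$. Barron's theorem remains true for Markov measures with
stationary transitions \cite{Ba}, but Theorem 1 does not.

\medskip\noindent
\textbf{Claim 4.} \emph{There are a stationary Markov chain with
$t$-dimensional distributions $\lambda_t$ and an i.i.d.\ process with $h=1$
relative to it such that, for dyadic partitions and every code $U$,
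$\liminf t^{-1}\log(p/r_U)\ge1$ with probability 1.}

\medskip\noindent
\textbf{Proof.} Let $\Pi_s$ divide $[0,1)$ into intervals of length $2^{-s}$,
and let the letters be independent and uniform on $[0,1/2)$. Let $m$ be
Lebesgue measure on $[0,1)$, and let $\nu_j$ be uniform on the midpoints of the
cells of $\Pi_j$ inside $[0,1/2)$. Put $v_j=(\sum_{i\ge j}\omega_i)^{1/2}$ and
\[
 \lambda_t=\frac12\,m^t+\frac12\sum_{j\ge1}(v_j-v_{j+1})\,\nu_j^t .
\]
The measures $m,\nu_1,\nu_2,\ldots$ are concentrated on disjoint sets. One
letter therefore identifies the component, and this mixture of i.i.d.\
processes is a stationary Markov chain. Almost surely
$p(x_1\ldots x_t)=2^{t+1}$, so $h=1$.

If $C$ is a product of $t$ cells of $\Pi_s$, then $\nu_j^t(C)=P(C)$ for all
$j\ge s$. Hence $\lambda_t(C)\ge v_sP(C)/2$, and Kraft's inequality gives
\[
 E\,r_U(x_1\ldots x_t)\le2\sum_s\frac{\omega_s}{v_s}
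 =2\sum_s\frac{v_s^2-v_{s+1}^2}{v_s}\le4\sum_s(v_s-v_{s+1})=4 .
\]
By Markov's inequality and the Borel--Cantelli lemma, a.s.\ $r_U\le t^2$ for
all large $t$. \hfill$\square$

\end{document}
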